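# Damped Inexact Quasi-Newton Methods with Indefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Steihaug's damped inexact quasi-Newton method computes its direction by conjugate gradients and its steplength by backtracking. Its known superlinear convergence rests on the assumption that the conjugate gradient iterations end with a small residual, although an indefinite Hessian approximation can stop them earlier. We remove this assumption. Suppose that the iterates converge to a minimizer where the smallest eigenvalue of the Hessian exceeds the curvature threshold of the inner iterations, and that the residual tolerances tend to zero. Then convergence is Q-superlinear whenever the matrices are bounded, their successive differences tend to zero, and the Dennis–Moré condition holds.

We then consider least change secant updates, dense or sparse, on a strongly convex function with a bounded and Lipschitz continuous Hessian. With square summable tolerances and a fixed positive threshold below the convexity constant, $k$ iterations multiply the gradient norm by at most $(C/k)^{k/2}$, from any starting point and any symmetric initial matrix. Over the class of least change updates this bound is sharp up to the value of $C$, already in three variables.

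## 1. Introduction

We consider the problem of finding a local minimizer $x^*$ of a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$. A minimizer is *nondegenerate* if $H(x^*)$ is positive definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \xi_k=y_k-B_ks_k ,$$
where $B_k$ is a symmetric approximation of $H(x_k)$. The method of Steihaug [17] has the following form.

> Given $x_0$ and $B_0$;
>
> FOR $k=0,1,2,\dots$ WHILE $g_k\ne0$ DO
>
> - Obtain $p_k$ by conjugate gradient iterations on $B_kp=-g_k$;
> - Obtain $\lambda_k$ by backtracking and set $x_{k+1}=x_k+\lambda_kp_k$;
> - Choose a symmetric $B_{k+1}$.

The inner iterations, due to Dembo and Steihaug [4], can end in two ways. They make a *residual exit* when
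$$\|B_kp_k+g_k\|\le\nu_k\|g_k\|, \tag{1.1}$$
where $0\le\nu_k<1$. They make a *curvature exit* when they meet a direction whose Rayleigh quotient is at most a threshold $\varepsilon_k\ge0$. In [17] the threshold is a positive constant.

The main theorem of [17], Theorem 4.4, shows that $\lambda_k=1$ eventually if $x_k$ converges to a nondegenerate minimizer, two conditions on $p_k$ hold, and the matrices satisfy the condition of Dennis and Moré [5],
$$\|\xi_k\|/\|s_k\|\to0. \tag{1.2}$$
Q-superlinear convergence is deduced in [17, Corollary 5.1] on the further assumption that the inner iterations end by (1.1), with $\nu_k\to0$. For exact Hessians and a small threshold this eventually happens by itself. Secant matrices, however, need not approach the Hessian, and neither the Powell symmetric Broyden (PSB) update nor its sparse version [19] preserves positive definiteness. In the Appendix we give a PSB run on a smooth strongly convex function in which *every* exit is a curvature exit. The user therefore cannot enforce the assumption.

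In this paper we show that it is not needed. Put
$$e_k=\max\{0,\ \|g_{k+1}\|/\|g_k\|-\nu_k\}.$$
Our main result, Theorem 4.3, states that $e_k\to0$ if $x_k$ converges to a minimizer $x^*$, (1.2) holds, and
$$\limsup_k\varepsilon_k<\lambda_{\min}(H(x^*)),\qquad \|B_{k+1}-B_k\|\to0,\qquad \sup_k\|B_k\|<\infty. \tag{1.3}$$
None of the three conditions in (1.3) can be omitted.

The proof is quantitative. Consider least change updates on a strongly convex function with a bounded Lipschitz Hessian, and a fixed positive threshold below the convexity constant. Theorem 5.2 bounds the number of damped steps and gives
$$\|g_k\|\le\Big(\frac1k\sum_{j<k}\nu_j+\sqrt{\frac Ck}\,\Big)^k\|g_0\|\qquad\text{for all }k\ge1. \tag{1.4}$$
Here $x_0$ and the symmetric matrix $B_0$ are arbitrary, and the algorithm is that of [17], unchanged.

A bound on the residual has been the usual hypothesis since the inexact Newton theory of [3]. It is also used in the recent local analysis of Rahbarnia, Monnet and Orban [13]. Powell [12] and Toint [20] proved superlinear convergence with possibly indefinite secant matrices, but for trust region methods and without a rate. The trust region version of conjugate gradients [18] follows a direction of negative curvature, whereas the present method discards it. Zeng, Liu, Ouyang and Milzarek [21] use MINRES and a separate line search for directions of nonpositive curvature.

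The analysis closest to ours is that of Rebjock and Boumal [14]. Near nonisolated minimizers they show that the gradient is nearly orthogonal to the eigenvectors of the small Hessian eigenvalues, and that the residual test is met before these eigenvalues matter. We also use near orthogonality, but it has a different cause. Our negative eigenvalues need not be small, and the residual test may never be met.

Rates of the form $(C/k)^{k/2}$ were proved locally for the convex Broyden class by Rodomanov and Nesterov [16], and globally for BFGS by Rodomanov [15] and by Jin, Jiang and Mokhtari [8]. These results use positive definite matrices and exact solves. The method of [7] allows inexact solves but controls the spectrum of its matrices. To our knowledge, (1.4) is the first global explicit superlinear rate for the PSB or sparse least change update with truncated conjugate gradients and no safeguard on the matrices. We do not claim that its constant is as small as those known for BFGS.

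Section 2 contains the estimates for a curvature exit. Section 3 treats the line search. It also replaces the conclusion $\liminf\|g_k\|=0$ of [17] by convergence of the iterates when $f$ is analytic and the level set is bounded. Section 4 proves the main result, and Section 5 applies it to least change updates. The examples are in the Appendix.

Arithmetic is exact throughout. We write the proofs for infinite runs. In a finite run the sums end at the last iteration.

## 2. Inner Iterations

In this section the outer index is omitted.

> **Conjugate Gradient Inner Iterations**
>
> Given symmetric $B$, $g\ne0$, $\varepsilon\ge0$ and $0\le\nu<1$, set $p^0=0$ and $r^0=d^0=-g$.
>
> FOR $i=0,1,2,\dots$ DO
>
> - If $\|r^i\|\le\nu\|g\|$, stop (residual exit);
> - If $(d^i)^TBd^i\le\varepsilon\|d^i\|^2$, stop (curvature exit);
> - Set $a_i=\|r^i\|^2/(d^i)^TBd^i$, $\ p^{i+1}=p^i+a_id^i$, $\ r^{i+1}=r^i-a_iBd^i$;
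> - Set $d^{i+1}=r^{i+1}+(\|r^{i+1}\|^2/\|r^i\|^2)d^i$.
>
> Return $p=p^i$ if $i\ge1$, and $p=-g$ if $i=0$.

From now on $i$ is the index of the exit. The basic relations of Hestenes and Stiefel [6] do not require $B$ to be definite. Thus $i\le n$, $r^l=-g-Bp^l$, the residuals are mutually orthogonal, and the directions are mutually conjugate. For $l\le i$ with $r^l\neq0$ define
$$\rho_l=\Big(\sum_{j\le l}\|r^j\|^{-2}\Big)^{-1/2},\qquad u^l=d^l/\|d^l\|,\qquad q_l=(u^l)^TBu^l .$$
The recurrence gives $d^l=\|r^l\|^2\sum_{j\le l}r^j/\|r^j\|^2$. Hence any two nonzero directions have a positive inner product, and
$$\|d^l\|=\frac{\|r^l\|^2}{\rho_l},\qquad (u^l)^Tr^l=\rho_l,\qquad \rho_lu^l=\sum_{j\le l}\frac{\rho_l^2}{\|r^j\|^2}\,r^j. \tag{2.1}$$
The last sum is a convex combination. For $l<i$ we also have $q_l>\varepsilon$, $(d^l)^Tr^i=0$ and $a_ld^l=(\rho_l/q_l)u^l$.

The first lemma is essentially in [4].

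**Lemma 2.1:** The returned direction satisfies
$$-g^Tp\ge\frac{\|g\|^2}{\max\{1,\|B\|\}},\qquad -g^Tp\ge\min\{1,\varepsilon/n\}\,\|p\|^2. \tag{2.2}$$
If $i\ge1$, then $p^TBp=-g^Tp$ and $\|g\|\le\|Bp\|$.

**Proof:** The case $i=0$ is clear. If $i\ge1$, then $g+Bp$ is orthogonal to $p$ and to $g$, which gives the last two claims. By conjugacy, $p^TBp=\sum_{l<i}\rho_l^2/q_l$. The first term is at least $\|g\|^2/\|B\|$. Also $\varepsilon\|p\|^2\le n\varepsilon\sum_{l<i}\rho_l^2/q_l^2\le n\,p^TBp$. Q.E.D.

Write $B=P-N$, where $P$ and $N$ are positive semidefinite and $PN=0$. We call $N$ the negative part of $B$. No step of the method can reduce the components of the model gradient in the range of $N$.

**Lemma 2.2:** For every $\lambda\ge0$ we have $\|Ng\|\le\|N(g+\lambda Bp)\|$. At a curvature exit, $\rho_i\|Nu^i\|\le\|Nr^i\|$.

**Proof:** Let $Bv=-\gamma v$ with $\gamma>0$, and choose the sign of $v$ so that $v^Tr^0\ge0$. We have $v^Tr^{l+1}=v^Tr^l+a_l\gamma\,v^Td^l$, and $d^l$ is a positive combination of $r^0,\dots,r^l$. By induction,
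$$0\le v^Tr^0\le\dots\le v^Tr^i,\qquad v^Tp\ge0.$$
Therefore $-v^T(g+\lambda Bp)=v^Tr^0+\lambda\gamma\,v^Tp\ge|v^Tg|$. At a curvature exit, (2.1) gives $0\le\rho_iv^Tu^i\le v^Tr^i$. Both claims follow by expanding in an orthonormal basis of eigenvectors. Q.E.D.

**Lemma 2.3:** Consider a curvature exit with $i\ge1$, and write $r=r^i$, $u=u^i$, $\rho=\rho_i$. There is a vector $w$ with
$$r=\rho u-Bw,\qquad w^Tr=0,\qquad \|w\|\le\|p\|,\qquad \varepsilon^2\|w\|\le2\|B\|\,\|r\|. \tag{2.3}$$

**Proof:** Put
$$w=\sum_{j\le i}\frac{\rho^2}{\|r^j\|^2}(p-p^j)=\sum_{l<i}\frac{\rho^2}{\rho_l^2}\,a_ld^l .$$
Since $B(p-p^j)=r^j-r$, the first expression and (2.1) give $Bw=\rho u-r$. The second gives $w^Tr=0$. It also gives $\|w\|\le\|p\|$, because $\rho\le\rho_l$ and the directions have positive inner products.

For the last bound let $\varepsilon>0$. If $1\le l<i$, then $r^l$ is $d^l$ minus a multiple of $d^{l-1}$. Conjugacy and $q_{l-1}>0$ imply
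$$\varepsilon\|d^l\|^2\le(d^l)^TBd^l\le(r^l)^TBr^l\le\|B\|\,\|r^l\|^2 .$$
Consequently
$$\frac{\rho_l^2}{\rho_{l-1}^2}=1-\frac{\rho_l^2}{\|r^l\|^2}=1-\frac{\|r^l\|^2}{\|d^l\|^2}\le\Big(1-\frac{\varepsilon}{2\|B\|}\Big)^2 .$$
Since $\varepsilon<q_0\le\|B\|$, we can sum a geometric series to get
$$\|w\|\le\sum_{l<i}\frac{\rho^2}{\rho_lq_l}\le\frac\rho\varepsilon\sum_{l<i}\frac{\rho_{i-1}}{\rho_l}\le\frac{2\|B\|\rho}{\varepsilon^2}.$$
Finally, $\rho\le\|r\|$. Q.E.D.

For positive definite $B$, the error formulas of [6] imply that the Rayleigh quotient of the error $B^{-1}r^l$ is at most $q_l$. So a curvature exit cannot occur while the error has Rayleigh quotient above $\varepsilon$. The next lemma extends this observation to indefinite matrices and to approximate solutions of $Bz=r$.

**Lemma 2.4:** In the setting of Lemma 2.3, let $\varepsilon\le\bar\varepsilon<m\le\beta$ and $\|N\|\le\beta$. Suppose that $z\in\mathbb R^n$ and $\eta\ge0$ satisfy
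$$z^Tr\ge m\|z\|^2-\eta\|z\|,\qquad \|Bz-r\|\le\eta,\qquad \|Nr\|\le\beta\eta. \tag{2.4}$$
Then, with $\kappa=(m-\bar\varepsilon)^2/(50\beta)$,
$$\kappa\|z\|^2\le\eta\max\{\|z\|,\|w\|\}. \tag{2.5}$$

**Proof:** Suppose that (2.5) fails. Scaling $g$, $z$ and $\eta$ by a common factor, we may assume that $\|z\|=1$, $\eta<\kappa$ and $\eta\|w\|<\kappa$. Put $\Delta=m-\bar\varepsilon$, so that $\kappa\le\Delta/50\le m/50$. By (2.3) and (2.4),
$$m-\kappa\le z^Tr=\rho\,z^Tu-(Bz-r)^Tw\le\rho+\kappa .$$
Hence
$$\rho\ge m-2\kappa\ge\tfrac{24}{25}m,\qquad z^Tr-2\rho\le\kappa-\rho\le3\kappa-m. \tag{2.6}$$
The curvature test and Lemma 2.2 give
$$u^TPu=u^TBu+u^TNu\le\bar\varepsilon+\beta\kappa/\rho\le\bar\varepsilon+\Delta/48 .$$
Since $NB=-N^2$,
$$\|Nz\|^2=-z^TNBz\le\|Nr\|+\beta\|Bz-r\|\le2\beta\kappa=\Delta^2/25 .$$
Thus $\|Pz-r\|\le\kappa+\Delta/5$. Using $u^Tr=\rho$, $\|z-2u\|\le3$ and (2.6), we obtain
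$$\begin{aligned}
0\le(u-z)^TP(u-z)&=u^TPu+(z-2u)^TPz\\
&\le\bar\varepsilon+\Delta/48+(3\kappa-m)+3(\kappa+\Delta/5)\\
&\le\Delta\Big(-1+\frac1{48}+\frac6{50}+\frac35\Big)<0 .
\end{aligned}$$
This is a contradiction. Q.E.D.

## 3. The Backtracking Strategy

We use the routine of [17]. Its constants are $0<\alpha<\frac12$, $0<\mu\le\mu'<1$ and $\tau,\omega\in(0,1)$. The value $\lambda_{-1}\in(0,1]$ is arbitrary, so every tail of a run is again a run.

> **Backtracking Routine**
>
> Set $\lambda=\min\{1,\max\{\tau,\lambda_{k-1}/\omega\}\}$.
>
> WHILE $f(x_k+\lambda p_k)>f(x_k)+\alpha\lambda g_k^Tp_k$ DO replace $\lambda$ by a number in $[\mu\lambda,\mu'\lambda]$.
>
> Return $\lambda_k=\lambda$.

The routine terminates because $g_k^Tp_k<0$. Put $J=\lceil\log\tau/\log\omega\rceil$. From the formula for the first trial,
$$\text{if the first trial is accepted in iterations }k-J,\dots,k,\text{ then }\lambda_k=1. \tag{3.1}$$

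For the global result we need two conditions.

**A1.** The level set $\{x:f(x)\le f(x_0)\}$ is bounded.

**A2.** For every $a\in(0,1)$, $\ \inf_k\varepsilon_k/\|g_k\|^a>0$.

Under A1, condition A2 holds for a constant positive threshold and for $\varepsilon_k=1/\log(2+1/\|g_k\|)$.

Let $S_k=\sum_{j<k}\|s_j\|$. The next theorem combines the growth condition of Powell [12] with the finite length argument of Absil, Mahony and Andrews [1]. It uses the Łojasiewicz inequality [10]: if $f$ is real analytic, each point $\bar x$ has a neighborhood in which $\|g(x)\|\ge c|f(x)-f(\bar x)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.

**Theorem 3.1:** Let A1 and A2 hold, and let $\|B_k\|\le c_0(1+S_k)$ for a constant $c_0$. Suppose that $f$ is real analytic, or that some limit point of $\{x_k\}$ is a nondegenerate minimizer. Then $\sum_k\|s_k\|<\infty$, $\{B_k\}$ is bounded, and $x_k$ converges to a stationary point.

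**Proof:** The gradients are bounded, so (2.2) and A2 give, for every $a\in(0,1)$, a constant $C_a$ with
$$\|p_k\|\le\max\{1,n/\varepsilon_k\}\|g_k\|\le C_a\|g_k\|^{1-a}. \tag{3.2}$$
The values $f(x_k)$ decrease strictly to a limit $\bar f$. Put $F_k=f(x_k)-\bar f$. We claim that there are $c>0$ and $\vartheta\in(0,1)$ with
$$\|g_k\|\ge cF_k^\vartheta\qquad\text{for all large }k. \tag{3.3}$$
If $f$ is analytic, this follows by covering the compact set of limit points with finitely many Łojasiewicz neighborhoods.

In the other case let $x^*$ be the minimizer, so that $\bar f=f(x^*)$. Let $U$ be a ball about $x^*$ on which $H\succeq mI$ with $m>0$. By (3.2), there is $R>0$ such that $\|x_k-x^*\|\le R$ implies $x_{k+1}\in U$. If also $F_k\le mR^2/2$, then $\|x_{k+1}-x^*\|^2\le2F_{k+1}/m\le R^2$. Some $k$ satisfies both conditions. All later iterates therefore lie in $U$, where $\|g_k\|^2\ge2mF_k$. This proves (3.3).

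Choose $a$ so that $\vartheta'=(1+a)\vartheta<1$. By (2.2), (3.2) and (3.3), there is $c'>0$ such that, for large $k$,
$$F_k-F_{k+1}\ge\alpha\|s_k\|\frac{-g_k^Tp_k}{\|p_k\|}\ge c'F_k^{\vartheta'}\frac{\|s_k\|}{1+S_k}.$$
By concavity,
$$\log\frac{1+S_{k+1}}{1+S_k}\le\frac{\|s_k\|}{1+S_k}\le\frac{F_k^{1-\vartheta'}-F_{k+1}^{1-\vartheta'}}{c'(1-\vartheta')} .$$
Summation bounds $S_k$. Hence $\{B_k\}$ is bounded and $x_k$ converges.

Suppose that the limit is not stationary. Then $-g_k^Tp_k$ is bounded away from zero, while $p_k$ is bounded. By Taylor's theorem all trials below a fixed positive number are accepted, so $\lambda_k$ is bounded away from zero. The same is then true of $F_k-F_{k+1}$, which is impossible. Q.E.D.

The rate estimates use the following setting.

**Convexity Hypothesis.** There are numbers $0\le\bar\varepsilon<m\le L$ and a convex set $D$ on which $mI\preceq H(x)\preceq LI$. The set $D$ contains a stationary point $x^*$ and, for every $k$, the closed ball of radius $2\|g_k\|/m$ about $x_k$. Moreover, $\varepsilon_k\le\bar\varepsilon$ for all $k$.

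We shall take $D=\mathbb R^n$ for global results, and a small ball about $x^*$ for the tail of a convergent run. With $z_k=x^*-x_k$ and $F_k=f(x_k)-f(x^*)$, the hypothesis gives
$$\begin{gathered}
-z_k^Tg_k\ge m\|z_k\|^2,\qquad m\|z_k\|\le\|g_k\|\le L\|z_k\|,\\
\tfrac m2\|z_k\|^2\le F_k\le\tfrac1{2m}\|g_k\|^2 .
\end{gathered} \tag{3.4}$$
Also $0\ge F_{k+1}-F_k\ge g_k^Ts_k+\frac m2\|s_k\|^2$, so the acceptance test implies
$$F_k-F_{k+1}\ge\tfrac12\alpha m\|s_k\|^2. \tag{3.5}$$
Define
$$\bar\theta=\min\Big\{\frac{m-\bar\varepsilon}2,\frac{(1-2\alpha)m}4\Big\},\qquad
t=\Big(1-\frac{\alpha m^2}{4L^2}\min\Big\{\tau,\frac{\mu m}{2L}\Big\}\Big)^{1/2}<1 .$$

**Lemma 3.2:** Let the Convexity Hypothesis hold, and let $\|\xi_k\|\le\bar\theta\|s_k\|$. Then:

1. The inner iterations stop with $i\ge1$, and $\|p_k\|\le2\|g_k\|/m$.
2. $F_{k+1}\le t^2F_k$.
3. If $\|H(x)-H(x')\|\le\bar\theta$ for all $x,x'$ in the segment $[x_k,x_k+p_k]$, the first trial is accepted.

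**Proof:** Let $M_k=\int_0^1H(x_k+\sigma s_k)\,d\sigma$, so that $y_k=M_ks_k$. We omit the index $k$. The assumption says that $\|(B-M)p\|\le\bar\theta\|p\|$. Hence
$$p^TBp\ge\tfrac12(m+\bar\varepsilon)\|p\|^2,\qquad \|Bp\|\le2L\|p\|.$$
An exit with $i=0$ would give $p^TBp\le\bar\varepsilon\|p\|^2$, so $i\ge1$. Lemma 2.1 now yields
$$-g^Tp=p^TBp\ge\tfrac m2\|p\|^2,\qquad \frac{\|g\|}{2L}\le\|p\|\le\frac{2\|g\|}m .$$
This proves part 1 and shows that all trial points lie in $D$.

By Taylor's theorem, $f(x+\lambda p)-f(x)\le\lambda(1-L\lambda/m)g^Tp$ for $0<\lambda\le1$. So every trial $\lambda\le m/(2L)$ is accepted, and $\lambda_k\ge\min\{\tau,\mu m/(2L)\}$. Part 2 follows because
$$-g^Tp\ge\frac{m}{8L^2}\|g\|^2\ge\frac{m^2}{4L^2}F_k .$$

In part 3, $M$ is an average of Hessians on the segment. So for every $x'$ in the segment,
$$p^TH(x')p\le p^TBp+2\bar\theta\|p\|^2\le(1+4\bar\theta/m)\,p^TBp\le-2(1-\alpha)g^Tp .$$
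For $0<\lambda\le1$ we get $f(x+\lambda p)-f(x)\le\lambda g^Tp-\lambda^2(1-\alpha)g^Tp\le\alpha\lambda g^Tp$. Q.E.D.

## 4. Rates of Convergence

We shall apply Lemma 2.4 with $z=z_{k+1}$. Its hypotheses come from the iterations that follow iteration $k$. First, the error is the sum of all later steps, so a slowly changing matrix that is accurate on those steps is accurate on the error. Second, the gradient tends to zero, while by Lemma 2.2 the steps do not reduce its components along negative eigenvectors. Those components must therefore be small already.

Put
$$\theta_k=\max\{\|\xi_k\|/\|s_k\|,\ \|B_{k+1}-B_k\|_F\},$$
and call iteration $k$ *accurate* if $\theta_k\le\bar\theta$. In the next two results we assume the Convexity Hypothesis and that, for some $\beta\ge m$ and some integer $b$,
$$\|B_k\|\le\beta\ \text{ for all }k,\qquad\text{and at most }b\text{ iterations are not accurate}. \tag{4.1}$$
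The letter $C$ denotes constants that depend only on $m,L,\bar\varepsilon,\beta$ and the backtracking constants. Let $N_k$ be the negative part of $B_k$, and put
$$\delta_k=\sum_{l\ge0}t^{\max\{l-b,0\}}\,\theta_{k+l}. \tag{4.2}$$

**Lemma 4.1:** Under the Convexity Hypothesis and (4.1), for every $k$,
$$\|B_kz_k+g_k\|\le C\delta_k\|g_k\|,\qquad \|N_k(g_k+B_ks_k)\|\le C\delta_k\|g_k\| .$$

**Proof:** The sequence $F_k$ decreases, so Lemma 3.2 gives $F_{k+l}\le t^{2\max\{l-b,0\}}F_k$. By (3.4) and (3.5), each of $\|s_j\|$, $\|z_{j+1}\|$ and $\|g_{j+1}\|$ is at most $C\sqrt{F_j}$. Thus
$$\sum_{j\ge k}\theta_j\big(\|s_j\|+\|z_{j+1}\|+\|g_{j+1}\|\big)\le C\delta_k\|g_k\|. \tag{4.3}$$
Put $v_j=B_jz_j+g_j$ and $\psi_j=\|N_j(g_j+B_js_j)\|$. Both tend to zero. Since $z_j=s_j+z_{j+1}$ and $g_j+B_js_j=g_{j+1}-\xi_j$,
$$v_j=v_{j+1}-(B_{j+1}-B_j)z_{j+1}-\xi_j .$$
Summing over $j\ge k$ and using (4.3) proves the first bound.

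The matrix $N_j$ is the projection of $-B_j$, in the Frobenius norm, onto the convex cone of positive semidefinite matrices. Such a projection is nonexpansive, so $\|N_{j+1}-N_j\|\le\theta_j$. By Lemma 2.2, $\|N_{j+1}g_{j+1}\|\le\psi_{j+1}$. Therefore
$$\psi_j=\|N_j(g_{j+1}-\xi_j)\|\le\psi_{j+1}+\theta_j\|g_{j+1}\|+\beta\theta_j\|s_j\| .$$
Summation proves the second bound. Q.E.D.

**Theorem 4.2:** Let the Convexity Hypothesis and (4.1) hold. If iteration $k$ is accurate and $\lambda_k=1$, then
$$e_k\le C\sqrt{\delta_k},\qquad\text{and}\qquad e_k\le C(1+\varepsilon_k^{-2})\,\delta_k\quad\text{if }\varepsilon_k>0. \tag{4.4}$$
After a curvature exit these bounds hold for $\|g_{k+1}\|/\|g_k\|$ itself.

**Proof:** By Lemma 3.2, $i\ge1$ and $\|\xi_k\|\le2\theta_k\|g_k\|/m$. Since $s_k=p_k$, the final inner residual is
$$r=-g_k-B_ks_k=\xi_k-g_{k+1}.$$
After a residual exit we get $e_k\le2\theta_k/m$. This implies (4.4), because $\theta_k\le\min\{\bar\theta,\delta_k\}$.

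After a curvature exit put $z=z_{k+1}$. By (3.4), $z^Tr\ge m\|z\|^2-\|\xi_k\|\,\|z\|$. Also $B_kz-r=B_kz_k+g_k$. Lemma 4.1 therefore shows that (2.4) holds with $\eta=C\delta_k\|g_k\|$, and Lemma 2.4 gives
$$\kappa\|z\|^2\le\eta\max\{\|z\|,\|w\|\}.$$
We have $\|z\|\le\sqrt{2F_k/m}\le\|g_k\|/m$ and $\|w\|\le\|p_k\|\le2\|g_k\|/m$. Hence $\|z\|\le C\sqrt{\delta_k}\,\|g_k\|$.

Now let $\varepsilon_k>0$. Either $L\|z\|\le\eta$, or $\|r\|\le L\|z\|+\eta\le2L\|z\|$. In the second case (2.3) gives $\|w\|\le4\beta L\varepsilon_k^{-2}\|z\|$. So in both cases $\|z\|\le C(1+\varepsilon_k^{-2})\eta$. The theorem follows from $\|g_{k+1}\|\le L\|z\|$. Q.E.D.

We can now prove the main result. It assumes nothing about the signs of the eigenvalues of $B_k$ or about which exit is taken.

**Theorem 4.3:** Let the iterates converge to a stationary point $x^*$ with $\lambda_{\min}(H(x^*))>\limsup_k\varepsilon_k$, and let (1.2) hold.

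1. Then $p_k\to0$, and $\lambda_k=1$ for all large $k$.
2. If in addition $\{B_k\}$ is bounded and $B_{k+1}-B_k\to0$, then $e_k\to0$. In particular, if $\nu_k\to0$, then $x_k\to x^*$ Q-superlinearly.

**Proof:** Choose $\bar\varepsilon$ and $m$ with $\limsup_k\varepsilon_k<\bar\varepsilon<m<\lambda_{\min}(H(x^*))$. A tail of the run satisfies the Convexity Hypothesis with $D$ a small ball about $x^*$. By (1.2), Lemma 3.2 applies for all large $k$, so $p_k\to0$. By continuity of $H$, part 3 of that lemma also applies for all large $k$. Now (3.1) gives $\lambda_k=1$ eventually.

In part 2 we have $\theta_k\to0$. Thus (4.1) holds, and $\delta_k\to0$ by (4.2). Theorem 4.2 gives $e_k\to0$. Finally, (3.4) gives $\|z_{k+1}\|/\|z_k\|\le(L/m)(\nu_k+e_k)$. Q.E.D.

If the secant equation $B_{k+1}s_k=y_k$ holds, then $\xi_k=(B_{k+1}-B_k)s_k$. In that case (1.2) follows from $B_{k+1}-B_k\to0$.

## 5. Applications

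Let $\mathcal B$ be an affine set of symmetric matrices that contains $H(x)$ for every $x$. The *least change update* takes $B_{k+1}$ to be the matrix nearest to $B_k$, in the Frobenius norm, in
$$\{B\in\mathcal B:\ Bs_k=y_k\}. \tag{5.1}$$
This set contains the mean Hessian $M_k$ from the proof of Lemma 3.2. Taking all symmetric matrices for $\mathcal B$ gives the PSB update, and prescribing a sparsity pattern gives the update of [19].

The following is a form of the bounded deterioration estimate of Broyden, Dennis and Moré [2].

**Lemma 5.1:** Suppose that $\|H(x)-H(x')\|_F\le L_H\|x-x'\|$ on a convex set containing the iterates. Put $\Lambda_k=\|B_0-H(x_0)\|_F+L_HS_k$. For the least change update, $\theta_k=\|B_{k+1}-B_k\|_F$ and
$$\Big(\|B_k-H(x_k)\|_F^2+\sum_{j<k}\theta_j^2\Big)^{1/2}\le\Lambda_k. \tag{5.2}$$

**Proof:** The first claim follows from the secant equation. We prove (5.2) by induction, the case $k=0$ being an equality. Replacing $H(x_k)$ by $M_k$ increases the left side by at most $L_H\|s_k\|/2$. Orthogonal projection onto (5.1) gives
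$$\|B_k-M_k\|_F^2=\|B_{k+1}-M_k\|_F^2+\theta_k^2 .$$
Replacing $M_k$ by $H(x_{k+1})$ then adds at most another $L_H\|s_k\|/2$. Q.E.D.

The next proof uses (3.5) to control the matrices. Square summability of the steps was used in a related way for Broyden's method by Li and Fukushima [9].

**Theorem 5.2:** Let the method use a least change update from any symmetric $B_0$. Let the Convexity Hypothesis hold, and let $\|H(x)-H(x')\|_F\le L_H\|x-x'\|$ on $D$. (With $D=\mathbb R^n$, any $x_0$ is allowed.) Put $\bar\nu_k=\frac1k\sum_{j<k}\nu_j$. There is a constant $C$, depending only on $m,L,L_H,\bar\varepsilon$, the backtracking constants, and upper bounds for $F_0$ and $\Lambda_0$, such that:

1. $\|B_k\|\le C$ for all $k$, and at most $C$ iterations have $\lambda_k<1$.
2. If $\varepsilon_k=\bar\varepsilon>0$ for all $k$, then $\sum_ke_k^2\le C$ and
$$\|g_k\|\le\big(\bar\nu_k+(C/k)^{1/2}\big)^k\|g_0\|\qquad(k\ge1).$$
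3. For arbitrary thresholds in $[0,\bar\varepsilon]$, including $\varepsilon_k=0$, we have $\sum_ke_k^4\le C$ and
$$\|g_k\|\le\big(\bar\nu_k+(C/k)^{1/4}\big)^k\|g_0\|\qquad(k\ge1).$$

**Proof:** We first bound $\Lambda_k$, which is trivial if $L_H=0$. Let $L_H>0$ and put $Q=2F_0/(\alpha m)$. By (3.5), $\sum_j\|s_j\|^2\le Q$. By (3.5) and Lemma 3.2, an accurate step that is preceded by $l$ accurate steps has length at most $\sqrt Q\,t^l$. So the accurate steps have total length at most $G=\sqrt Q/(1-t)$.

Every other step satisfies $\|s_j\|\le\theta_j\|s_j\|/\bar\theta$. For $l\le k$, the Cauchy–Schwarz inequality and (5.2) therefore give
$$\Lambda_k\le\Lambda_l+L_HG+\frac{L_H}{\bar\theta}\,\Lambda_k\Big(\sum_{l\le j<k}\|s_j\|^2\Big)^{1/2}.$$
If the last sum is at most $\bar\theta^2/(4L_H^2)$, it follows that $\Lambda_k\le2(\Lambda_l+L_HG)$.

Divide the iterations into consecutive blocks, ending a block as soon as its sum of $\|s_j\|^2$ exceeds $\bar\theta^2/(4L_H^2)$. There are at most $1+4L_H^2Q/\bar\theta^2$ blocks. A value $\Lambda$ at the start of a block grows within it to at most $2(\Lambda+L_HG)+L_H\sqrt Q$, where the last term accounts for the final step. Hence $\Lambda_k\le\Lambda_*$ for all $k$, where $\Lambda_*$ depends only on the stated data.

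By (5.2), condition (4.1) holds with $\beta=L+\Lambda_*$ and $b=\lfloor\Lambda_*^2/\bar\theta^2\rfloor$. The triangle inequality in $\ell^2$, applied to (4.2), gives
$$\Big(\sum_k\delta_k^2\Big)^{1/2}\le\Big(b+\frac1{1-t}\Big)\Lambda_*. \tag{5.3}$$

Call iteration $j$ *exceptional* if it is not accurate or if $L_H\|p_j\|>\bar\theta$. By Lemma 3.2 and (3.4), an accurate iteration preceded by $l$ accurate ones has $\|p_j\|\le Ct^l$. So at most $C$ iterations are exceptional. In all others the first trial is accepted, by part 3 of Lemma 3.2. By (3.1), all but at most $J+(J+1)C$ iterations are accurate and have $\lambda_k=1$. This proves part 1.

Theorem 4.2 applies to these iterations. In the remaining ones, (3.4) and $F_{k+1}\le F_k$ give $e_k\le L/m$. The bounds on $\sum e_k^2$ and $\sum e_k^4$ now follow from (4.4) and (5.3). Finally, the inequality of arithmetic and geometric means gives
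$$\frac{\|g_k\|}{\|g_0\|}\le\prod_{j<k}(\nu_j+e_j)\le\Big(\bar\nu_k+\frac1k\sum_{j<k}e_j\Big)^k ,$$
and Hölder's inequality yields the two rates. Q.E.D.

If $\sum_k\nu_k^2<\infty$, part 2 gives $\|g_k\|\le(C'/k)^{k/2}\|g_0\|$. By Example A.3, no bound depending only on the data in Theorem 5.2 can improve on this, except in the value of $C'$.

The constant does not involve $\mathcal B$, and it involves $n$ only through the Frobenius norms in $L_H$ and $\Lambda_0$. The block argument makes it exponential in $L_H^2Q/\bar\theta^2$. In part 2 this can be avoided if dependence on $n$ is accepted. Take the geometric mean of the two bounds in (2.2), use $\|g_j\|\ge\sqrt{2mF_j}$, and sum as in Theorem 3.1. This gives
$$S_k^2\le\frac{2F_0}{\alpha^2m}\max\{1,n/\bar\varepsilon\}\,(1+L+\Lambda_0+L_HS_k).$$
For fixed backtracking constants, the rest of the proof then gives a constant that is polynomial in $n,L,L_H,F_0,\Lambda_0,1/\bar\varepsilon$ and $1/(m-\bar\varepsilon)$.

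We end with the nonconvex case, to be compared with [17, Corollary 5.1].

**Corollary 5.3:** Let $H$ be locally Lipschitz continuous and let A1 and A2 hold. Let the method use a least change update from any symmetric $B_0$.

1. If $f$ is real analytic, then $\{B_k\}$ is bounded and $x_k$ converges to a stationary point.
2. Suppose that a limit point $x^*$ is a minimizer with $\lambda_{\min}(H(x^*))>\limsup_k\varepsilon_k$. Then $x_k\to x^*$, $\lambda_k=1$ for large $k$, and $\sum_ke_k^4<\infty$. Convergence is Q-superlinear if $\nu_k\to0$. If the threshold is constant, (1.4) holds with a constant that depends on the run.
3. For $\varepsilon_k=1/\log(2+1/\|g_k\|)$, part 2 applies whenever some limit point is a nondegenerate minimizer.

**Proof:** The Hessian is bounded and Lipschitz continuous on the convex hull of the level set. By Lemma 5.1, the growth condition of Theorem 3.1 holds. That theorem proves part 1, and it gives $x_k\to x^*$ in parts 2 and 3. In part 3 it follows that $\varepsilon_k\to0$.

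As in the proof of Theorem 4.3, a tail of the run satisfies the Convexity Hypothesis. Theorem 5.2 applies to this tail. The earlier iterations add finitely many terms to $\sum e_k^4$ and $\sum e_k^2$, so the last step in the proof of Theorem 5.2 applies to the whole run. Q.E.D.

We have not decided whether $g_k\to0$ for every smooth function satisfying A1, or whether the exponent $1/4$ in part 3 of Theorem 5.2 can be raised.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.

[2] C. G. Broyden, J. E. Dennis and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973), 223–245.

[3] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.

[4] R. S. Dembo and T. Steihaug, Truncated-Newton algorithms for large-scale unconstrained optimization, *Math. Programming* 26 (1983), 190–212.

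[5] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

[6] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.

[7] R. Jiang, Q. Jin and A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, arXiv:2302.08580 (2023).

[8] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, arXiv:2404.16731 (2024).

[9] D.-H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.* 13 (2000), 181–201.

[10] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

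[12] M. J. D. Powell, Convergence properties of a class of minimization algorithms, in *Nonlinear Programming 2*, Academic Press, 1975, 1–27.

[13] F. Rahbarnia, D. Monnet and D. Orban, A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity, arXiv:2611.25133 (2026).

[14] Q. Rebjock and N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404 (2023).

[15] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051 (2024).

[16] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* 188 (2021), 744–769.

[17] T. Steihaug, Damped inexact quasi-Newton methods, Report MASC TR 81-3, Rice University, revised May 1984.

[18] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, *SIAM J. Numer. Anal.* 20 (1983), 626–637.

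[19] Ph. L. Toint, On sparse and symmetric matrix updating subject to a linear equation, *Math. Comp.* 31 (1977), 954–961.

[20] Ph. L. Toint, On the superlinear convergence of an algorithm for solving a sparse minimization problem, *SIAM J. Numer. Anal.* 16 (1979), 1036–1045.

[21] H. Zeng, Y. Liu, W. Ouyang and A. Milzarek, A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection, arXiv:2601.01575 (2026).

## Appendix

In all examples $\alpha=1/4$ and $\lambda_{-1}=1$. Unless stated otherwise, $\varepsilon_k=1/4$.

We twice use the following fact. Let $n=2$, $\det B<0$, $q_0>\varepsilon$ and $\|r^1\|>\nu\|g\|$. Then $d^1$, being conjugate to $d^0$, has negative curvature. So there is a curvature exit at $i=1$, with $p=-g/q_0$.

**Example A.1:** *There are a strongly convex $f\in C^\infty(\mathbb R^2)$, positive tolerances $\nu_k\to0$, and an infinite PSB run with unit steps in which every exit is a curvature exit.*

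We construct the run first and the function afterwards. Start with $x_0=(1/10,0)^T$ and $B_0=\operatorname{diag}(6/5,-1)$. Given vectors $\zeta_0,\zeta_1,\dots$, define
$$g_k=(1+\|x_k\|^2)x_k+\zeta_k,\qquad h_k=\frac{g_k^TB_kg_k}{\|g_k\|^2},\qquad x_{k+1}=x_k-\frac{g_k}{h_k}.$$
With $u_k=s_k/\|s_k\|$, the PSB formula is
$$B_{k+1}=B_k+\frac{\xi_ku_k^T+u_k\xi_k^T-(u_k^T\xi_k)u_ku_k^T}{\|s_k\|}.$$
Let $(I_k)$ denote the conditions
$$g_k\ne0,\qquad \det B_k<0,\qquad 1+\|x_k\|^2<h_k<\tfrac54,\qquad 0<\|x_{k+1}\|<\tfrac13\|x_k\| .$$

Suppose that $\zeta_j=0$ for $j\ge l$ and that $(I_0),\dots,(I_l)$ hold. By induction, $x_{j+1}=c_jx_j$ with $0<c_j<1/5$ for $j\ge l$. Indeed, for $j>l$ the secant equation makes $x_l$ an eigenvector of $B_j$ with eigenvalue
$$h_j=1+\|x_{j-1}\|^2+\|x_{j-1}\|\,\|x_j\|+\|x_j\|^2 .$$
The other eigenvalue stays equal to $v^TB_lv$, where $v$ is a unit vector orthogonal to $x_l$. Thus $(I_0),\dots,(I_{l+1})$ imply all the $(I_j)$. In particular, all of them hold when every $\zeta_j$ is zero.

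Now choose the $\zeta_k$ in turn. Assume that all $(I_j)$ hold for $\zeta_0,\dots,\zeta_{k-1},0,0,\dots$. They remain true when a sufficiently small $\zeta_k$ is inserted, since only the open conditions $(I_0),\dots,(I_{k+2})$ need checking.

The determinant $\det[g_k,B_kg_k]$ is a nonzero polynomial in $\zeta_k$. For $k=0$ this holds because $B_0$ is not a multiple of $I$. For $k\ge1$ its cubic part is
$$\big(\|\zeta_k\|^2-(u_{k-1}^T\zeta_k)^2\big)\det[\zeta_k,u_{k-1}]/\|s_{k-1}\| .$$
So we can take $\zeta_k$ arbitrarily small and such that $g_k$ is not an eigenvector of $B_k$.

Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the ball of radius $1/2$. The point $x_k$ does not depend on $\zeta_k$. We may therefore also require that all derivatives of order at most $k+2$ of
$$\phi_k(x)=\chi\big((x-x_k)/\|x_k\|\big)\,\zeta_k^T(x-x_k)$$
have norm at most $2^{-k-3}$. The supports of the $\phi_k$ are disjoint. Hence
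$$f(x)=\tfrac12\|x\|^2+\tfrac14\|x\|^4+\sum_k\phi_k(x)$$
is smooth and has gradient $g_k$ at $x_k$. Its Hessian is at least $\frac34I$ everywhere, and at most $\frac32I$ for $\|x\|\le1/10$. Since $h_k>1$, every unit step is accepted.

The residual after one inner step is nonzero in every iteration. Choose positive $\nu_k<1$ below the corresponding relative residuals, with $\nu_k\to0$. Then the method generates this run, and (1.1) never holds. Nevertheless, Corollary 5.3 applies and gives Q-superlinear convergence.

**Example A.2:** *If any one condition in (1.3) is omitted, convergence can be exactly linear with ratio $1/2$, although (1.2) holds, $\nu_k=0$ and $\lambda_k=1$.*

(a) *The threshold.* Let $n=1$, $f(x)=x^2/4$ and $B_k=\varepsilon_k=1/2$. Then $p_k=-g_k$ and $x_{k+1}=x_k/2$. So the strict inequality in (1.3) cannot be weakened to allow equality.

(b) *Successive differences.* Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(1,3)$ and $g_0=(1,1)^T$. Put $B_k=H-3v_kv_k^T$, where $v_k$ is a unit vector orthogonal to $g_k$. If $g_k$ is a multiple of $(1,\pm1)^T$, then $q_0=2$ and $v_k^TB_kv_k=-1$. Hence $p_k=-g_k/2$, and by induction $g_k=2^{-k}(1,(-1)^k)^T$. The matrices are bounded and $\xi_k=0$.

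(c) *Boundedness.* Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(1,3,1)$ and $g_0=(1,1,0)^T$. Put $\gamma_k=(k+1)^{-1/4}$ and
$$B_k=\begin{pmatrix}1&0&\gamma_k\\0&3&0\\\gamma_k&0&-4\gamma_k^{-2}\end{pmatrix}.$$
Then $B_{k+1}-B_k\to0$. For $g=(1,\pm1,0)^T$ we find $p^1=-g/2$ and
$$d^1=\big(-\tfrac12-c,\ \pm(\tfrac12-c),\ \tfrac12\gamma_k\big)^T,\qquad c=\frac{2+\gamma_k^2}8\in\big[\tfrac14,\tfrac38\big].$$
Thus $(d^1)^TB_kd^1\le\frac{49}{64}+\frac3{16}-1<0$. It follows that $g_k=2^{-k}(1,(-1)^k,0)^T$, while $\|\xi_k\|/\|s_k\|=\gamma_k/\sqrt2\to0$.

**Example A.3:** *For every $K\ge1$ there is a least change run in $\mathbb R^3$, with $f(x)=\frac12\|x\|^2$, $\|x_0\|=1$, $\Lambda_0\le1$ and $\nu_k=0$, such that*
$$\|g_K\|\ge(17\sqrt K)^{-K}\|g_0\| .$$

Let $\mathcal B$ consist of the matrices $I+\operatorname{diag}(\Sigma,\sqrt K\operatorname{tr}\Sigma)$, where $\Sigma$ is symmetric of order two. The iterates will stay in the plane of the first two coordinates. Take $\Sigma_0=\sigma_0v_0v_0^T$, with $\sigma_0=1/(2\sqrt K)$ and $v_0$ a unit vector in that plane. Let $x_0$ lie in the plane at the angle $\pi/4$ to $v_0$. Then $\Lambda_0^2=(1+K)\sigma_0^2\le1$.

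Suppose that $\Sigma_j=\sigma_jv_jv_j^T$ with $\sigma_j>0$ and $\|v_j\|=1$. Since $B_j\succeq I$, the linear system is solved exactly and the unit step is accepted. Hence
$$x_{j+1}=\frac{\sigma_j}{1+\sigma_j}(v_j^Tx_j)\,v_j .$$
The secant equation is $\Sigma_{j+1}s_j=0$. So $\Sigma_{j+1}=\sigma_{j+1}v_{j+1}v_{j+1}^T$ with $v_{j+1}$ a unit vector orthogonal to $s_j$. Minimizing the change gives
$$\sigma_{j+1}=\sigma_j\,\frac{K+(v_j^Tv_{j+1})^2}{K+1}.$$
Thus $\sigma_j$ is nonincreasing, and $\sigma_j\ge\sigma_0\exp(-1)$ for $j\le K$.

Write $x_j=av_j+a'v_j^\perp$ and put $T_j=|a'/a|$. Then $-s_j=av_j/(1+\sigma_j)+a'v_j^\perp$. Since $x_{j+1}$ is parallel to $v_j$, we obtain
$$T_{j+1}=\frac1{(1+\sigma_j)T_j},\qquad T_{j+2}=\frac{1+\sigma_j}{1+\sigma_{j+1}}\,T_j .$$
We have $T_0=1$ and $T_1\le1$. The factors $(1+\sigma_j)/(1+\sigma_{j+1})$ are at least $1$, and their product is at most $1+\sigma_0\le3/2$. So $0<T_j\le3/2$ for all $j$. For $j<K$,
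$$\frac{\|g_{j+1}\|}{\|g_j\|}=\frac{\sigma_j}{(1+\sigma_j)\sqrt{1+T_j^2}}\ge\frac{\sigma_j}3\ge\frac1{17\sqrt K},$$
which proves the claim.

In this example $\mathcal B$ depends on $K$. For the PSB update itself, the standard Krylov subspace argument [11] gives the same order if the dimension may grow. Let $n=K+1$ and $c=1/(4\sqrt K)$. Let $f$ be quadratic, with a tridiagonal Hessian $H$ that has $1$ on the diagonal and $c$ next to it. Take $B_0=I$, and let $g_0$ be the first coordinate vector. Then $\frac12I\preceq H\preceq\frac32I$ and $F_0,\Lambda_0\le1$.

By induction, $g_j$, $s_j$ and the range of $B_j-I$ lie in the span of the first $j+1$ coordinate vectors. So $H^{-1}g_K$ and $H^{-1}g_0$ have the same last coordinate. Its absolute value is $c^K/\det H$, which is at least $c^K$ by Hadamard's inequality. Therefore $\|g_K\|\ge\frac12(4\sqrt K)^{-K}\|g_0\|$. Neither lower bound excludes a faster rate for one fixed update in a fixed dimension.
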